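\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator*{\E}{E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ee}{\mathrm{e}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}
\title{Optimal Approximation Ratios for Submodular Maximization\\ under Packing Constraints of Logarithmic Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Constant-factor algorithms for maximizing a linear or submodular function under $m$ packing constraints assume that the width $W$ is at least a multiple of $\ln m$. The assumption goes back to randomized rounding, where it comes from a union bound. We show that the resulting loss is unavoidable, and we determine the optimal ratio at width $W\ge c\ln m$ for every constant $c>0$.

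Let $\rho\in(0,1)$ solve $\rho-1-\ln\rho=1/c$. The optimal ratio is $\rho$ for linear functions and $1-\ee^{-\rho}$ for monotone submodular functions. Deterministic polynomial-time algorithms approach both ratios and cannot exceed them unless $\mathrm{P}=\mathrm{NP}$. For non-monotone submodular functions, we give a variational formula for the optimal ratio $\chi(c)$ of randomized quasi-polynomial-time algorithms, assuming that NP has no such algorithms. It satisfies $\ee^{-1-1/c}\le\chi(c)\le\rho/(1+\rho)$, and a deterministic polynomial-time algorithm approaches the lower end.
\end{abstract}

\section{Introduction}

Many selection problems ask for a set of large value that uses a limited amount of each of several resources. When the value has diminishing returns, this is submodular maximization under linear packing constraints $Ax\le b$. A linear objective gives the classical packing integer program. The difficulty depends on the number $m$ of constraints and on the \emph{width} $W=\min\{b_j/A_{je}\mid A_{je}>0\}$.

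For linear objectives, randomized rounding gives a ratio of $\Omega(m^{-1/W})$, and a ratio of $1-\epsilon$ when $W=\Omega(\ln m/\epsilon^2)$ \cite{RT87,Rag88}. For monotone submodular objectives, Azar and Gamzu \cite{AG12} obtained $\Omega(m^{-1/W})$ and $1-1/\ee-\epsilon$ in the same two settings. For non-monotone objectives, Sun, Zhang, Zhang and Zhang \cite{SZZZ22} gave a deterministic $1/6-\epsilon$ approximation, again for $W=\Omega(\ln m/\epsilon^2)$.

Some condition on the width is needed, because for fixed $W$ the problem is hard within a polynomial factor \cite{CK04}. This leaves open the range $W=\Theta(\ln m)$, in which the known ratios become constant. As far as we know, it has not been ruled out that width $\ln m$ suffices to make many constraints as easy as a matroid. We determine how the optimal ratio depends on the width throughout this range.

\subsection{Our Contribution}

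Fix $c>0$ and call an instance \emph{$c$-wide} if $W\ge c\ln m$. Let $\rho=\rho(c)$ be the root in $(0,1)$ of
\[ \rho-1-\ln\rho=1/c . \]
We prove the following for $c$-wide instances and every fixed $\epsilon>0$. The algorithms assume that $W$ exceeds a constant depending on $c$ and $\epsilon$, which holds once $m$ is large.
\begin{itemize}
\item For linear functions, a ratio of $\rho+\epsilon$ is NP-hard, even with a $0/1$ matrix, equal capacities and unit values. Randomized rounding gives $\rho-\epsilon$, so it is optimal for every $c$.
\item For monotone submodular functions, the optimal ratio is $1-\ee^{-\rho}$. The multiplicative updates algorithm used in \cite{AG12,SZZZ22} approaches it when its base is chosen correctly.
\item For non-monotone submodular functions, the optimal ratio is the constant $\chi(c)$ of Definition~\ref{def:test}. The algorithm that approaches it is randomized and makes polynomially many queries, but it solves one linear program of size $n^{O(\log n)}$. This threshold is therefore exact for quasi-polynomial time. In deterministic polynomial time we obtain $\ee^{-1-1/c}-\epsilon$, and $\ee^{-1-1/c}$ is within a factor $1+O(\rho^2)$ of $\chi(c)$.
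\end{itemize}
At $W=\ln m$, for example, the three ratios are about $0.1586$, about $0.1467$, and a number in $[0.1353,0.1369]$.

Two consequences concern the usual width assumptions. First, no constant ratio is possible under a promise $W\ge W(m)$ with $W(m)=o(\ln m)$. Second, width of order $\ln m/\epsilon^2$ is necessary. As $\epsilon\to0$, the critical value of $W/\ln m$ is $(2+o(1))/\epsilon^2$ for ratio $1-\epsilon$ on linear functions, and $(2+o(1))/(\ee\epsilon)^2$ for ratio $1-1/\ee-\epsilon$ on monotone submodular functions. Table~\ref{tab:main} sets these results beside earlier ones.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\hline
Objective & Reference & Width & Ratio & Type\\ \hline\hline
Linear & \cite{RT87,Rag88}, Theorem~\ref{thm:mono} & $c\ln m$ & $\rho-\epsilon$ & Deterministic\\
Linear & Theorem~\ref{thm:hard} & $c\ln m$ & $\rho+\epsilon$ & Hardness\\ \hline
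Monotone & \cite{AG12} & any & $\Omega(m^{-1/W})$ & Deterministic\\
Monotone & \cite{AG12} & $\Omega(\ln m/\epsilon^2)$ & $1-1/\ee-\epsilon$ & Deterministic\\
Monotone & Theorem~\ref{thm:mono} & $c\ln m$ & $1-\ee^{-\rho}-\epsilon$ & Deterministic\\
Monotone & Theorem~\ref{thm:hard} & $c\ln m$ & $1-\ee^{-\rho}+\epsilon$ & Hardness\\ \hline
Non-monotone & \cite{SZZZ22} & $\Omega(\ln m/\epsilon^2)$ & $1/6-\epsilon$ & Deterministic\\
Non-monotone & Theorem~\ref{thm:det} & $c\ln m$ & $\ee^{-1-1/c}-\epsilon$ & Deterministic\\
Non-monotone & Theorem~\ref{thm:opt} & $c\ln m$ & $\chi(c)-\epsilon$ & Randomized, quasi-poly.\\
Non-monotone & Theorem~\ref{thm:hard} & $c\ln m$ & $\chi(c)+\epsilon$ & Hardness\\ \hline
\end{tabular}
\caption{Algorithms and hardness results for $m$ packing constraints.}
\label{tab:main}
\end{table}

The main new result is Theorem~\ref{thm:gap}, which concerns the constraints alone. For a vector $q$ of densities, Chernoff's bound describes a region $\Omega_c(q)$ of densities that independent rounding can safely reach. We show that it is NP-hard to leave this region, even when feasible sets of density $q$ exist. All three hardness results follow from this.

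\subsection{Related Work}

Chekuri and Khanna \cite{CK04} proved hardness within $m^{1/(B+1)-\epsilon}$ for $0/1$ packing programs with fixed capacity $B$. Width of order $\ln m/\epsilon^2$ is known to be necessary for online packing \cite{AWY14}, where the obstacle is a lack of information. Our reduction starts from the hypergraph coloring theorem of Guruswami and Lee \cite{GL18}.

For non-monotone functions, Chen, Gao, Lin, Sun and Zhang \cite{CGLSZ} recently identified the optimal ratio $\chi$ for matroids and for continuous down-closed constraints. They also approach it deterministically under any fixed number of knapsacks. It is known that $0.4641\le\chi\le0.4705$ \cite{AD26,AL26}. We use their notion of a balanced test. Section~\ref{sec:opt} follows their plan of deriving a comparison inequality by duality and applying gradient ascent, which builds on \cite{AD26,AL26}. Our $\chi(c)$ tends to their $\chi$ as $c\to\infty$. The smoothing in Lemma~\ref{lem:flat} is Vondr\'ak's symmetry-gap method \cite{Von13}, applied to balanced tests as in \cite{CGLSZ}.

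The algorithms of Section~\ref{sec:det} are assembled from known parts. These are multiplicative updates \cite{AG12}, pessimistic estimators \cite{Rag88}, measured and random greedy \cite{FNS11,BFNS14}, and the support reduction of \cite{BF18} that is also used in \cite{SZZZ22}.

\subsection{Organization}

Section~\ref{sec:pre} defines $\Omega_c$ and $\chi(c)$. Section~\ref{sec:det} gives the deterministic algorithms, and Section~\ref{sec:opt} gives the algorithm with ratio $\chi(c)-\epsilon$. Section~\ref{sec:hard} proves the hardness results and depends only on Section~\ref{sec:pre}. Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:pre}

Let $N$ be a ground set of $n$ elements. A function $f:2^N\to\mathbb{R}_{\ge0}$ is \emph{submodular} if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$. Such a function is subadditive. It is given by a value oracle, and we write $f(e\mid S)=f(S+e)-f(S)$. For $y\in[0,1]^N$, the random set $R(y)$ contains each $e$ independently with probability $y_e$, and $F(y)=\E f(R(y))$. The function $F$ is concave along non-negative directions, so $F(sy)\ge sF(y)$ for $s\in[0,1]$.

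\begin{lemma}[\cite{BFNS14}]\label{lem:sample}
If $g$ is non-negative and submodular, and a random set $S$ contains each element with probability at most $p$, then $\E g(S)\ge(1-p)g(\emptyset)$.
\end{lemma}
Apply the lemma first to the elements deleted from a set $O$, and then to those added to it. This gives
\begin{equation}\label{eq:two}
F(y)\ge a(1-a')f(O)\qquad\text{if $y\ge a$ on $O$ and $y\le a'$ outside $O$.}
\end{equation}

\begin{definition}[Packing Constraints]
After scaling the rows, constraints of width $W\ge1$ read $A_j(S):=\sum_{e\in S}A_{je}\le W$ for $j=1,\dots,m$, where $A\in[0,1]^{m\times N}$. We let $P=\{x\in[0,1]^N\mid Ax\le W\one\}$, and $\OPT$ is the largest value of a feasible set.
\end{definition}
Every singleton is feasible. Throughout, $c$ and $\epsilon$ are fixed rationals, and ``$W$ is large'' means that $W$ exceeds a constant depending only on them. Real numbers in the algorithms are computed to polynomially many bits, and we suppress the resulting errors.

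\begin{definition}[Rounding Region]
For $q\in[0,1]^k$, the set $\Omega_c(q)$ consists of all $w\in[0,1]^k$ for which some $\lambda\ge1/c$ satisfies
\[ \ln\bigl(1+w_i(\ee^\lambda-1)\bigr)\le(\lambda-1/c)\,q_i\qquad\text{for all } i. \]
\end{definition}
Let $\KL(z\|w)=z\ln\frac zw+(1-z)\ln\frac{1-z}{1-w}$. For $\lambda\ge0$ and $w\in(0,1]$ we have the standard identity
\begin{equation}\label{eq:var}
\ln\bigl(1+w(\ee^\lambda-1)\bigr)=\max_{z\in[w,1]}\bigl(\lambda z-\KL(z\|w)\bigr).
\end{equation}

\begin{lemma}\label{lem:region}
The set $\Omega_c(q)$ is down-closed and contains $\rho q$. Every $w\in\Omega_c(q)$ satisfies $w\le q$. It also satisfies $w_i\le\rho\bigl(\frac{c}{1-cq_i}\bigr)q_i$ whenever $q_i<1/c$.
\end{lemma}
\begin{proof}
Down-closedness is clear. For $\rho q$, take $\lambda=\ln(1/\rho)$, so that $\lambda-1/c=1-\rho=\rho(\ee^\lambda-1)$, and use $\ln(1+a)\le a$.

Let $w\in\Omega_c(q)$ and $w_i>0$. Taking $z=w_i$ in \eqref{eq:var} gives $w_i\le q_i$. Taking $z=q_i$ gives $\KL(q_i\|w_i)\ge q_i/c$. With $s=w_i/q_i$,
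\[ \KL(q_i\|w_i)\le-q_i\ln s-(1-q_i)(q_i-w_i)\le q_i(s-1-\ln s+q_i). \]
Hence $s-1-\ln s\ge1/c-q_i$. The left side decreases on $(0,1]$, which proves the last claim.
\end{proof}

\begin{lemma}\label{lem:round}
Consider a $c$-wide instance with $W$ large. Let $x\in P$, $y\in\Omega_c(x)$, $\epsilon\in(0,1)$ and $R=R((1-\epsilon)y)$. Then
\[ \E\bigl[f(R)\cdot\one[R\text{ is feasible}]\bigr]\ge(1-\epsilon)F(y)-\epsilon\,\OPT. \]
\end{lemma}
\begin{proof}
Let $\lambda$ witness $y\in\Omega_c(x)$, and define $\lambda'$ by $(1-\epsilon)(\ee^{\lambda'}-1)=\ee^\lambda-1$. Then
\[ \lambda'-\lambda=\ln\frac{1-\epsilon\ee^{-\lambda}}{1-\epsilon}\ge\gamma:=\epsilon(1-\ee^{-1/c}). \]
Since $A_{je}\le1$, Jensen's inequality gives
\[ \ln\E\ee^{\lambda'A_j(R)}\le\sum_eA_{je}\ln\bigl(1+y_e(\ee^\lambda-1)\bigr)\le(\lambda-1/c)W. \]
So $R$ is infeasible with probability $p\le m\,\ee^{-W/c-\gamma W}\le\ee^{-\gamma W}$.

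Scan $R$ in a fixed order and put its elements into a bin. When an element would make the bin infeasible, set that element aside and open an empty bin. Let $Z$ count these overflows. The unscanned part of $R$ is independent of the past, so $\Pr[Z\ge i]\le p^i$. The set $R$ is infeasible exactly when $Z\ge1$, and it is a union of $2Z+1$ feasible sets. Infeasible outcomes therefore contribute at most $3\,\OPT\cdot\E Z\le3p\,\OPT/(1-p)\le\epsilon\,\OPT$ to $\E f(R)$. Finally, $\E f(R)\ge(1-\epsilon)F(y)$.
\end{proof}

\begin{definition}[Tests and the Threshold]\label{def:test}
A \emph{test} consists of a rational vector $q\in(0,1)^k$ and a rational polynomial $J(u,v)$ on $[0,1]^k\times[0,1]^k$. On this cube $J\ge0$, all second partial derivatives of $J$ are non-positive, and $J(\one,\zero)>0$. Moreover, $J$ is \emph{balanced}:
\[ D_iJ(w):=(1-q_i)J_{u_i}(w,w)-q_iJ_{v_i}(w,w)=0\qquad\text{for all $i$ and all $w\in[0,1]^k$.} \]
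Taking the infimum over all $k$ and all tests, we define
\[ \chi(c)=\inf_{(q,J)}\ \sup_{w\in\Omega_c(q)}\frac{J(w,w)}{J(\one,\zero)}. \]
\end{definition}
One should think of $k$ classes of elements, where a $q_i$ fraction of class $i$ is optimal. A set takes a fraction $u_i$ of the optimal elements of class $i$ and a fraction $v_i$ of the others. Its density in the class is $\bar w_i=q_iu_i+(1-q_i)v_i$. We put $\sigma=\frac1k\sum_i\bar w_i$. Every function of $\bar w$ alone is balanced.

The constant $\chi$ of \cite{CGLSZ} is the same infimum with $\{w\mid 0\le w\le q\}$ in place of $\Omega_c(q)$. Their sign conditions are strict. This does not change the infimum, because one can add a small multiple of $2-\sigma^2$ to $J$.

\begin{lemma}\label{lem:bounds}
$\max\{\ee^{-1-1/c},\rho\chi\}\le\chi(c)\le\min\{\rho/(1+\rho),\chi\}$.
\end{lemma}
\begin{proof}
A test is concave along non-negative directions, so $J(\rho w,\rho w)\ge\rho J(w,w)$. With Lemma~\ref{lem:region}, this gives the two bounds involving $\chi$.

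Next let $w_i(t)=1-\ee^{-q_it}$ and $g(t)=J(w(t),w(t))$. By balance and concavity,
\[ g'(t)=\sum_i(1-w_i)J_{u_i}(w,w)\ge J(\one,w)-g(t)\ge\ee^{-t}J(\one,\zero)-g(t). \]
The last step uses $\max_iw_i\le1-\ee^{-t}$ and $J\ge0$. Thus $g(\rho)\ge\rho\ee^{-\rho}J(\one,\zero)$. Here $w(\rho)\le\rho q$ and $\rho\ee^{-\rho}=\ee^{-1-1/c}$.

For the remaining bound, take $q=(p,1-p)$ with $p$ small, a rational $\rho'\ge\rho(c/(1-cp))$, and
\[ J=u_1(1-v_2)+\tfrac{1-p}{p}\,v_1(1-u_2)+\rho'\bar w_2 . \]
Differentiation shows that this is a test, and $J(\one,\zero)=1+\rho'(1-p)$. By Lemma~\ref{lem:region}, on $\Omega_c(q)$ we have $J(w,w)=w_1(1-w_2)/p+\rho'w_2\le\rho'$. Let $p\to0$ and $\rho'\to\rho$.
\end{proof}

\section{Deterministic Approximation for Logarithmic Width}\label{sec:det}

The algorithms in this section share the potential $\beta(S)=\sum_j\rho^{W-A_j(S)}$. Every infeasible set has $\beta(S)>1$. On a $c$-wide instance,
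\begin{equation}\label{eq:pot}
\beta(\emptyset)=m\rho^W\le\ee^{-(1-\rho)W},\qquad\text{and}\qquad\rho^{-a}\le1+\tfrac{1-\rho}{\rho}\,a\quad\text{for }a\in[0,1].
\end{equation}
In this section and the next, $O$ denotes an optimal set.

\subsection{Linear and Monotone Functions}

Algorithm~\ref{alg:mwu} is the algorithm of \cite{AG12} with base $1/\rho$ per unit of load.

\begin{algorithm}[ht]
\caption{Multiplicative Updates with Base $1/\rho$}\label{alg:mwu}
\begin{algorithmic}[1]
\State Let $S$ consist of the elements whose columns are zero.
\While{$\beta(S)\le\rho$ and $S\ne N$}
\State Give each $e\notin S$ the price $\kappa_e=\sum_jA_{je}\,\rho^{W-A_j(S)}/\beta(S)$.
\State Add to $S$ an element maximizing $f(e\mid S)/\kappa_e$.
\EndWhile
\State\Return $S$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mono}
On $c$-wide instances with monotone $f$, Algorithm~\ref{alg:mwu} has ratio $1-\ee^{-\rho+1/W}$ and makes $O(n^2)$ queries. For linear $f$ and large $W$, ratio $\rho-\epsilon$ is attainable in deterministic polynomial time.
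\end{theorem}
\begin{proof}
The loop condition implies $A_j(S)\le W-1$ for all $j$, so $S$ stays feasible. The prices of $O\setminus S$ sum to at most $W$, and the marginal values of its elements sum to at least $\OPT-f(S)$. Adding $e$ therefore multiplies $\OPT-f(S)$ by at most $1-\kappa_e/W$. By \eqref{eq:pot}, it raises $\ln\beta$ by at most $\kappa_e(1-\rho)/\rho$.

If the algorithm returns $N$, the output is optimal. Otherwise it ends with $\beta(S)>\rho$, and the prices paid sum to at least
\[ \tfrac{\rho}{1-\rho}\bigl((1-\rho)W+\ln\rho\bigr)\ge\rho W-1 . \]
This proves the first claim.

For linear $f$ with $\OPT>0$, let $x$ maximize $f$ over $P$ and let $R=R((1-\epsilon)\rho x)$. By \eqref{eq:pot}, $\E\beta(R)\le p:=\ee^{-\epsilon(1-\rho)W}$. Also $\E[\beta(R)\mid e\in R]\le p/\rho$ for each $e$. Hence
\[ \E\bigl[f(R)(1-\beta(R))\bigr]\ge(1-p/\rho)(1-\epsilon)\rho\,\OPT>0. \]
This expectation can be computed under any product distribution. The method of conditional expectations thus finds a set $S$ for which $f(S)(1-\beta(S))$ is at least as large. Then $\beta(S)<1$, so $S$ is feasible, and $f(S)\ge(\rho-\epsilon)\OPT$ for large $W$.
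\end{proof}

\subsection{Non-monotone Functions}

Algorithm~\ref{alg:rg} stores the distribution of a random greedy process explicitly. It treats the $m$ constraints as one statistic, namely $\E\beta(S)$. Line~\ref{line:car} preserves $n+3$ linear quantities, including the total probability, so a basic solution of the corresponding linear system has the required support.

\begin{algorithm}[ht]
\caption{Derandomized Greedy with a Potential}\label{alg:rg}
\begin{algorithmic}[1]
\State Let $\theta=(1-\epsilon)\rho$ and $h=\theta/n$. Let $\mathcal D_0$ be concentrated on $\emptyset$.
\For{$t=0$ to $n-1$}
\State Find $x\in P$ maximizing $\sum_ex_e\E_{S\sim\mathcal D_t}f(e\mid S)$.
\State For each $S$ and $e$, move an $hx_e$ fraction of the probability of $S$ to $S+e$.
\State Reduce the support to at most $n+3$ sets, preserving $\E f(S)$, $\E\beta(S)$ and every $\Pr[e\in S]$. Call the result $\mathcal D_{t+1}$.\label{line:car}
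\EndFor
\State\Return the best feasible set among $\emptyset$ and the support of $\mathcal D_n$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:det}
On $c$-wide instances with $W$ large, Algorithm~\ref{alg:rg} has ratio $\ee^{-1-1/c}-\epsilon$. It runs in polynomial time and makes $O(n^3)$ queries.
\end{theorem}
\begin{proof}
By induction, $\Pr_{\mathcal D_t}[e\notin S]\ge(1-h)^t$ for each $e$. Let $a_t=\E_{\mathcal D_t}f(S)$. The choice of $x$, submodularity and Lemma~\ref{lem:sample} give
\[ a_{t+1}-a_t\ge h\E_{\mathcal D_t}[f(S\cup O)-f(S)]\ge h\bigl((1-h)^t\OPT-a_t\bigr). \]
Hence $a_n\ge\theta(1-h)^{n-1}\OPT\ge\theta\ee^{-\theta}\OPT\ge(1-\epsilon)\ee^{-1-1/c}\OPT$.

By \eqref{eq:pot}, each round multiplies $\E\beta$ by at most $1+hW(1-\rho)/\rho$. So $\E_{\mathcal D_n}\beta\le\ee^{-\epsilon(1-\rho)W}$.

Suppose that $S$ is infeasible, and let $L=\max_jA_j(S)/W>1$. Apply Lemma~\ref{lem:round} with $x=\one_S/L$, $y=\rho x$ and accuracy $1/2$. It gives $\OPT\ge\rho f(S)/(2L)-\OPT/2$, so $f(S)\le3L\,\OPT/\rho$. Also $\beta(S)\ge\rho^{-W(L-1)}\ge L$ for large $W$. Infeasible sets therefore contribute at most $(3/\rho)\ee^{-\epsilon(1-\rho)W}\OPT\le\epsilon\,\OPT/2$ to $a_n$, and the ratio follows. Each of the $n$ rounds makes $O(n^2)$ queries.
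\end{proof}

\section{Optimal Approximation for Non-monotone Functions}\label{sec:opt}

We now approach $\chi(c)$. We first turn its definition into an inequality that holds for every submodular function. The inequality contains a linear error term, which gradient ascent then removes.

\subsection{The Comparison Inequality}

Fix $\epsilon<1/2$ and a non-negative rational $\alpha\in[\chi(c)-\epsilon,\chi(c)]$. Let $q_i=(1-\epsilon)^i$ for $i=1,\dots,k$, where $k=O(\log n)$ is the first index with $q_k\le\epsilon/n$. Put
\[ M=\lceil16kn^2/\epsilon\rceil,\qquad\Gamma=\{0,1/M,\dots,1\}^k,\qquad B=160k^3n^4/q_k^2 . \]
The region $\Omega_c(q)$ is the union over $\lambda\ge1/c$ of the boxes with upper corners $\bigl(\frac{\ee^{(\lambda-1/c)q_i}-1}{\ee^\lambda-1}\bigr)_i$. These corners are Lipschitz in $\lambda$, and they fall below $1/M$ once $\lambda$ exceeds $O(\log M)$. By trying polynomially many $\lambda$, we can list a set $\Lambda\subseteq\Gamma\cap\Omega_c(q)$ that is within $3/M$ of every point of $\Omega_c(q)$ in the maximum norm.

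Let $f_*=\max_{|S|\le1}f(S)$. Then $f_*\le\OPT$ and $f\le nf_*$, and we may assume $f_*>0$. Given a partition $N_1,\dots,N_k$ of $N$, let $y(w)$ be the vector equal to $w_i$ on $N_i$.

\begin{lemma}\label{lem:compare}
In time $n^{O(\log n)}$ one can compute a distribution $\pi$ on $\Lambda$ and weights $a_{i,w}$, for $i\le k$ and $w\in\Gamma$, with $\sum|a_{i,w}|\le B$ and the following property. For every non-negative submodular $f$ on $N$, every partition and every $X\subseteq N$,
\begin{equation}\label{eq:compare}
\E_{w\sim\pi}F(y(w))+\sum_{i,w}a_{i,w}\sum_{e\in N_i}(\one_X(e)-q_i)\,\partial_eF(y(w))\ge\alpha f(X)-\epsilon f_* .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal T$ be the polytope of tables $T:\{0,\dots,n\}^{2k}\to[0,1]$ whose second differences, pure and mixed, are non-positive. Let $J_T(u,v)$ be the expectation of $T$ at independent binomials with $n$ trials and success probabilities $(u,v)$. This polynomial has degree at most $n$ in each variable. Its values lie in $[0,1]$, its first partials lie in $[-n,n]$, and its second partials are non-positive. We claim that
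\begin{equation}\label{eq:robust}
\max_{w\in\Lambda}J_T(w,w)+B\max_{i,\ w\in\Gamma}|D_iJ_T(w)|\ge\alpha J_T(\one,\zero)-\epsilon/n\qquad\text{for all }T\in\mathcal T.
\end{equation}

By continuity we may assume that $T$ is rational, and we may clearly assume $J_T(\one,\zero)>0$. Let $\Delta=2\max_{i,\,w\in\Gamma}|D_iJ_T(w)|$. The polynomial $D_iJ_T$ has degree at most $2n$ in each variable. By Markov's inequality for polynomials, taking a partial derivative multiplies its supremum norm on the cube by at most $8n^2$. Since $8kn^2/M\le1/2$, we get $|D_iJ_T|\le\Delta$ on the whole cube. Define
\[ J'=J_T-\sum_i(u_i-v_i)\,D_iJ_T(\bar w)+\tfrac14B\Delta\,(2-\sigma^2). \]
The operator $(1-q_i)\partial_{u_i}-q_i\partial_{v_i}$ sends $\bar w$ to $0$ and $u_i-v_i$ to $1$, so $J'$ is balanced. The middle sum has absolute value at most $k\Delta$, and its second partials have absolute value at most $16n^2\Delta+64kn^4\Delta\le80kn^4\Delta$. Every first partial of $\sigma$ is at least $q_k/k$, so the last term has second partials at most $-80kn^4\Delta$. Thus $J'$ is a test with $J'\ge J_T$ and $J'(w,w)\le J_T(w,w)+B\Delta/2$. By Definition~\ref{def:test},
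\[ \sup_{w\in\Omega_c(q)}J_T(w,w)+B\Delta/2\ge\alpha J_T(\one,\zero). \]
Replacing $\Omega_c(q)$ by $\Lambda$ loses at most $6kn/M\le\epsilon/n$. This proves \eqref{eq:robust}.

The quantities $J_T(w,w)$, $D_iJ_T(w)$ and $J_T(\one,\zero)$ are linear in $T$. By the minimax theorem, a single pair $(\pi,a)$ with $\|a\|_1\le B$ satisfies
\[ \E_{w\sim\pi}J_T(w,w)+\sum_{i,w}a_{i,w}D_iJ_T(w)\ge\alpha J_T(\one,\zero)-\epsilon/n\qquad\text{for all }T\in\mathcal T. \]
A linear program of size $n^{O(k)}$ finds such a pair.

Now take $f$, a partition and $X$. Pad each of the $2k$ sets $N_i\cap X$ and $N_i\setminus X$ to size $n$ with elements that $f$ ignores. Let $T$ be the average of $f/(nf_*)$ over the sets that take prescribed numbers of elements from these $2k$ parts. Submodularity gives $T\in\mathcal T$. Moreover, $nf_*J_T(u,v)$ is the value of $F$ at the point equal to $u_i$ on $N_i\cap X$ and to $v_i$ on $N_i\setminus X$. For this table, the last display is \eqref{eq:compare}.
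\end{proof}

\subsection{The Gradient Ascent Algorithm}

Let $P'=\{x\in P\mid x\ge q_k\one\}$. A point $x\in P'$ defines a partition: put $e$ in $N_i$ for the smallest $i$ with $q_i\le x_e$. Then $1-\epsilon\le q_i/x_e\le1$. Write $y_x(w)$ for the vector $y(w)$ of this partition, and define
\[ g_e(x)=\frac{q_i}{x_e}\sum_{w\in\Gamma}a_{i,w}\,\partial_eF(y_x(w))\qquad(e\in N_i). \]
Recall that $\partial_eF(y)=\E[f(R(y)+e)-f(R(y)-e)]$. Sample one pair $(i,w)$ in proportion to $|a_{i,w}|$, and then one set $R(y_x(w))$. With $n+1$ queries this gives an unbiased estimate of $g(x)$ whose Euclidean norm is at most $Bn^{3/2}f_*$.

\begin{algorithm}[ht]
\caption{Gradient Ascent and Rounding}\label{alg:ga}
\begin{algorithmic}[1]
\State Compute $\pi$ and $a$ by Lemma~\ref{lem:compare}. Let $K=\lceil Bn^2/\epsilon\rceil^2$ and $x^1=q_k\one$.
\For{$t=1$ to $K$}
\State Draw an estimate $\hat g^t$ of $g(x^t)$.
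\State Let $x^{t+1}$ be the Euclidean projection of $x^t+\hat g^t/(Bnf_*\sqrt K)$ onto $P'$.
\EndFor
\State Draw $t\le K$ uniformly, then $w\sim\pi$, then $R=R((1-\epsilon)y_{x^t}(w))$.
\State\Return $R$ if it is feasible, and $\emptyset$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:opt}
On $c$-wide instances with $W$ large, Algorithm~\ref{alg:ga} has expected ratio $\chi(c)-8\epsilon$. It makes $\mathrm{poly}(n)$ queries and runs in time $n^{O(\log n)}$ plus a polynomial in the input size.
\end{theorem}
\begin{proof}
Since singletons are feasible, $\one/n\in P$. So $o=(1-nq_k)\one_O+q_k\one$ lies in $P'$. Fix $x\in P'$, and let $X$ contain each $e\in N_i$ independently with probability $o_eq_i/x_e$. This probability is at least $(1-\epsilon)^2$ on $O$ and at most $\epsilon$ elsewhere. Averaging \eqref{eq:compare} over $X$ and using \eqref{eq:two}, we get
\[ \E_{w\sim\pi}F(y_x(w))+\langle g(x),o-x\rangle\ge\bigl(\alpha(1-\epsilon)^3-\epsilon\bigr)\OPT. \]
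Let $\eta=1/(Bnf_*\sqrt K)$. Projection does not increase the distance to $o$, so
\[ 2\eta\langle\hat g^t,o-x^t\rangle\le\|x^t-o\|^2-\|x^{t+1}-o\|^2+\eta^2B^2n^3f_*^2 . \]
Sum over $t$, use $\|x^1-o\|^2\le n$ and take expectations. The average of $\E\langle g(x^t),o-x^t\rangle$ is then at most $Bn^2f_*/\sqrt K\le\epsilon\,\OPT$. Therefore $\E F(y_{x^t}(w))\ge(\chi(c)-6\epsilon)\OPT$.

Finally, $w\in\Omega_c(q)$ and $q_i\le x^t_e$ on $N_i$, so $y_{x^t}(w)\in\Omega_c(x^t)$. Lemma~\ref{lem:round} completes the proof.
\end{proof}

\section{Tight Hardness for Logarithmic Width}\label{sec:hard}

This section shows that $\rho$, $1-\ee^{-\rho}$ and $\chi(c)$ cannot be improved. Section~\ref{sec:gap} builds the constraints, and Section~\ref{sec:obj} adds the objective. We rely on the following result.

\begin{lemma}[Guruswami and Lee \cite{GL18}]\label{lem:GL}
Fix integers $p,Q\ge2$ and $\delta>0$. Given a $pQ$-uniform hypergraph $(V,E)$, it is NP-hard to distinguish between the following cases.
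\begin{itemize}
\item \textsc{Yes}: $V$ has a $p$-coloring in which every edge contains every color at least $Q-1$ times.
\item \textsc{No}: every set of at least $\delta|V|$ vertices contains an edge.
\end{itemize}
\end{lemma}

\subsection{Hardness of Leaving the Rounding Region}\label{sec:gap}

We replace each vertex by clouds of $O(W)$ elements. A constraint takes equally many elements from the clouds along an edge. A union of color classes then satisfies the constraint, whichever elements it takes. In the \textsc{No} case, any solution is at least about as dense as its average in all the clouds of some edge. The constraints on that one edge can then exclude it at the rate that Chernoff's bound predicts. Choosing the edge multiplies $m$ by a fixed polynomial, which is negligible when $W$ is a large multiple of the logarithm of the input size.

Our first lemma determines how many elements a constraint takes from each class.

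\begin{lemma}\label{lem:dual}
Let $q\in(0,1)^k$ and $w\in[0,1]^k\setminus\Omega_c(q)$ be rational, and let $I=\{i\mid w_i>0\}$. There are rationals $\nu_i\ge0$ and $z_i\in[w_i,1]$, for $i\in I$, such that
\[ \sum_{i\in I}\nu_iq_i<1<\sum_{i\in I}\nu_iz_i\qquad\text{and}\qquad\sum_{i\in I}\nu_i\KL(z_i\|w_i)<1/c . \]
\end{lemma}
\begin{proof}
The set $I$ is non-empty because $\zero\in\Omega_c(q)$. Let $\mathcal C\subseteq\mathbb R^2$ be the convex hull of the points $(z/q_i,\KL(z\|w_i)/q_i)$ with $i\in I$ and $z\in[w_i,1]$.

Suppose that $\mathcal C$ misses the open quadrant $\{(X,Y)\mid X>1,\ Y<1/c\}$. By separation, there are $\lambda,\mu\ge0$, not both zero, with $\lambda X-\mu Y\le\lambda-\mu/c$ on $\mathcal C$. The choice $z=1$ has $X>1$, so $\mu\ne0$ and we may take $\mu=1$. By \eqref{eq:var},
\[ \ln\bigl(1+w_i(\ee^\lambda-1)\bigr)\le(\lambda-1/c)q_i\qquad(i\in I). \]
This forces $\lambda\ge1/c$, and then the inequality also holds for $i\notin I$. So $w\in\Omega_c(q)$, a contradiction.

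Hence some convex combination lies in the quadrant. By convexity of $\KL(\cdot\|w_i)$, we may assume that it uses one value $z_i$ for each $i$. Write its weight as $\nu_iq_i$. Then $\sum\nu_iq_i=1$ and the other two inequalities are strict. Scale $\nu$ down slightly and pass to nearby rationals.
\end{proof}

The next lemma supplies the subsets that a constraint takes from one cloud.

\begin{lemma}\label{lem:design}
Fix $0<w\le z\le1$ and $\eta>0$. There is a constant $K$ such that the following holds for all $\ell\ge K$ and $L\ge K\ell$. In time $2^{O(L)}$ one can construct a family of at most $2L\ee^{\ell(\KL(z\|w)+\eta)}$ subsets of $[L]$, each of size $\ell$, such that every $T\subseteq[L]$ with $|T|\ge wL$ shares at least $\lfloor z\ell\rfloor$ elements with some member.
\end{lemma}
\begin{proof}
Fix $T$ and draw $\ell$ elements of $[L]$ without replacement. Given the earlier draws, each draw lies in $T$ with probability at least $w'=w-1/K$. The probability of at least $\lfloor z\ell\rfloor$ hits is therefore at least
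\[ \Pr\bigl[\mathrm{Bin}(\ell,w')=\lfloor z\ell\rfloor\bigr]\ge\frac{1}{\ell+1}\,\ee^{-\ell\,\KL(\lfloor z\ell\rfloor/\ell\,\|\,w')}\ge\zeta:=\ee^{-\ell(\KL(z\|w)+\eta)}, \]
where the last step holds for large $K$ by continuity.

By averaging, for any collection of sets $T$ some $\ell$-subset serves a $\zeta$ fraction of them. Repeatedly find, by exhaustive search, the $\ell$-subset that serves the most sets not yet served. After $\lceil L/\zeta\rceil$ steps, at most $2^L\ee^{-L}<1$ sets remain.
\end{proof}

\begin{theorem}\label{thm:gap}
Fix $c>0$, a rational $q\in(0,1)^k$ and $\delta$ with $1/\delta\in\mathbb N$. There is an NP-hard promise problem with a deterministic polynomial-time reduction of the following kind. An input of sufficiently large size $s$ is mapped to $c$-wide constraints with a $0/1$ matrix and common capacity $W=\Theta(\log s)$, on a ground set partitioned into $N_1,\dots,N_k$. Write $d(S)=(|S\cap N_i|/|N_i|)_i$.
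\begin{itemize}
\item On a \textsc{Yes} input, there is a random set $O$ that is always feasible and always has $d(O)=q$. For every fixed $S$, $i$ and $\xi>0$,
\[ \Pr\bigl[\,|d_i(S\cap O)-q_id_i(S)|>\xi\,\bigr]\le2\ee^{-2\xi^2s}. \]
\item On a \textsc{No} input, every feasible $S$ satisfies $\|d(S)-w\|_\infty\le2\delta$ for some $w\in\Omega_c(q)$.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{Constants.} Call $w\in\{0,\delta,2\delta,\dots,1\}^k$ \emph{forbidden} if $w\notin\Omega_c(q)$. For each forbidden $w$, fix $\nu$ and $z$ from Lemma~\ref{lem:dual}. Sums below range over the indices with $\nu_i>0$. There are finitely many forbidden points, so we can choose an integer $Q\ge2$ and $\eta>0$ such that each of them satisfies
\begin{equation}\label{eq:const}
\sum_i\nu_i(q_i+1/Q)\le1\qquad\text{and}\qquad\sum_i\nu_i\bigl(\KL(z_i\|w_i)+\eta\bigr)\le1/c-\eta .
\end{equation}
Let $p$ be a common denominator of the $q_i$, and let $t=pQ$. The input is a $t$-uniform hypergraph $(V,E)$ from Lemma~\ref{lem:GL} with parameters $p,Q,\delta$, and $s=|V|+|E|$. Let $W=\lceil C\ln s\rceil$ with $C=(2k+1)/\eta$. For a forbidden point put $\ell_i=\lfloor\nu_iW/t\rfloor$. Choose $L=O(W)$ so that Lemma~\ref{lem:design} applies to every triple $(w_i,z_i,\ell_i)$ that arises.

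\textbf{Construction.} Each $N_i$ is a separate copy of $[s]\times\mathbb Z_p\times V\times[L]$. Fixing the first three coordinates $(r,a,v)$ gives a \emph{cloud} of $L$ elements. Fixing $r$, $a$ and an edge gives a \emph{block}, which consists of the $t$ clouds $(r,a,v)$ with $v$ in that edge.

A constraint is specified by the following choices. Choose a forbidden point $w$. For each $i$ with $\nu_i>0$, choose a block of $N_i$. In each cloud of that block, choose a member of the family from Lemma~\ref{lem:design} for $(w_i,z_i,\ell_i)$. The constraint allows at most $W$ elements from the union of the chosen subsets. We include all these constraints.

By \eqref{eq:const}, their number satisfies
\[ m\le(1/\delta+1)^k\,(ps^2)^k\,(2L)^{kt}\,\ee^{(1/c-\eta)W}\le\ee^{W/c}. \]
The last step holds for large $s$, because $\ee^{\eta W}\ge s^{2k+1}$ and $L=O(\log s)$. So the constraints are $c$-wide. Both $m$ and $2^{O(L)}$ are polynomial in $s$, so the construction takes polynomial time.

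\textbf{The \textsc{Yes} case.} Let $\mathrm{col}:V\to\mathbb Z_p$ be the promised coloring. Draw independent uniform shifts $b_{ir}\in\mathbb Z_p$. Let $O$ contain the whole cloud $(r,a,v)$ of $N_i$ if
\[ a-\mathrm{col}(v)-b_{ir}\in\{0,1,\dots,q_ip-1\}\pmod p, \]
and none of it otherwise. Then $d(O)=q$.

Within a block of $N_i$, the clouds in $O$ are those whose vertex has one of $q_ip$ particular colors. Each of the other colors occurs at least $Q-1$ times in the edge. So at most $t-(1-q_i)p(Q-1)\le(q_i+1/Q)t$ clouds of the block lie in $O$. By \eqref{eq:const}, the load of $O$ on any constraint is at most $\sum_i\ell_i(q_i+1/Q)t\le W$.

For fixed $S$, the quantity $d_i(S\cap O)$ has mean $q_id_i(S)$. It is a sum of $s$ independent terms in $[0,1/s]$, one for each $r$. Hoeffding's inequality gives the stated bound.

\textbf{The \textsc{No} case.} Let $S$ be feasible and put $w_i=\max\{0,\delta\lfloor d_i(S)/\delta\rfloor-\delta\}$. Then $\|d(S)-w\|_\infty\le2\delta$. Suppose that $w$ is forbidden.

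Consider $i$ with $\nu_i>0$. Then $w_i>0$, so $d_i(S)\ge w_i+\delta$. Call a cloud of $N_i$ \emph{heavy} if it contains at least $w_iL$ elements of $S$. At least a $\delta$ fraction of the clouds of $N_i$ are heavy. Hence for some $(r,a)$, the cloud $(r,a,v)$ is heavy for at least $\delta|V|$ vertices $v$. These vertices contain an edge, so some block of $N_i$ consists of heavy clouds. In each of its clouds, Lemma~\ref{lem:design} provides a member containing at least $\lfloor z_i\ell_i\rfloor$ elements of $S$.

These choices specify a constraint on which $S$ has load at least
\[ \sum_it\lfloor z_i\ell_i\rfloor=W\sum_i\nu_iz_i-O(1)>W . \]
This contradicts feasibility, so $w\in\Omega_c(q)$.
\end{proof}

\subsection{From Constraints to Objectives}\label{sec:obj}

For a submodular objective, the value oracle must not reveal $O$. Balance allows us to modify a test so that it depends only on the densities near the diagonal $u=v$.

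\begin{lemma}\label{lem:flat}
Let $(q,J)$ be a test and let $\eta>0$. There are $\tau>0$, a rational polynomial $G$ on $[0,1]^k$ and a smooth function $\hat J\ge0$ on $[0,1]^{2k}$ with the following properties.
\begin{enumerate}
\item $J(w,w)\le G(w)\le J(w,w)+\eta$ for all $w$, and $\hat J(\one,\zero)\ge J(\one,\zero)$.
\item $\hat J(u,v)=G(\bar w)$ whenever $\|u-v\|_2\le\tau$.
\item All second partials of $\hat J$ are non-positive. If $J$ is non-decreasing, so is $\hat J$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar J(u,v)=J(\bar w,\bar w)$. It inherits from $J$ the signs of its values and of its first and second partials. By balance, $H=J-\bar J$ and $\nabla H$ vanish on the diagonal. With $r=\|u-v\|_2$, Taylor's theorem gives $H=O(r^2)$ and $\nabla H=O(r)$. All implied constants are independent of the parameter $\kappa$ below.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. For a small rational $\kappa>0$, let $\phi=\psi(\kappa\ln r)$. Then $\phi=0$ for $r\le\tau:=\ee^{-2/\kappa}$, and $\phi=1$ at $(\one,\zero)$. The first partials of $\phi$ are $O(\kappa/r)$ and its second partials are $O(\kappa/r^2)$. Hence every first or second partial $\partial$ satisfies
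\[ \partial(\bar J+\phi H)=(1-\phi)\,\partial\bar J+\phi\,\partial J+O(\kappa). \]
The function $\sigma(3-\sigma)$ takes values in $[0,2]$. Its first partials are positive and its second partials are negative, all bounded away from zero. So for a large enough integer $C$, independent of $\kappa$, the functions
\[ \hat J=\bar J+\phi H+C\kappa\,\sigma(3-\sigma),\qquad G(\bar w)=J(\bar w,\bar w)+C\kappa\,\sigma(3-\sigma) \]
satisfy the second and third properties. Choosing $\kappa\le\eta/(2C)$ gives the first.
\end{proof}

\begin{theorem}\label{thm:hard}
Fix $c,\epsilon>0$. The following hold for $c$-wide instances with a $0/1$ matrix, equal capacities and $W$ larger than any given constant.
\begin{enumerate}
\item It is NP-hard to approximate the maximum of $|S|$ within $\rho+\epsilon$.
\item Suppose that a polynomial-time value-oracle algorithm has ratio $1-\ee^{-\rho}+\epsilon$ for monotone submodular functions, or ratio $\chi(c)+\epsilon$ for non-negative submodular functions. Then $\mathrm{NP}=\mathrm{RP}$, and $\mathrm{P}=\mathrm{NP}$ if the algorithm is deterministic.
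\item If an algorithm with either of these two ratios runs in quasi-polynomial time, then NP has randomized quasi-polynomial-time algorithms.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, use Theorem~\ref{thm:gap} with $k=1$. On \textsc{Yes} inputs the optimum is at least $qn$. On \textsc{No} inputs it is at most $(\rho(\frac{c}{1-cq})q+2\delta)n$, by Lemma~\ref{lem:region}. Take $q$ small, and then $\delta$ small compared with $q$.

For the other parts, let $\alpha$ be the ratio of the algorithm. We first choose a test with
\begin{equation}\label{eq:slack}
U:=\sup_{w\in\Omega_c(q)}J(w,w)<\alpha J(\one,\zero).
\end{equation}
In the non-monotone case, Definition~\ref{def:test} provides one. In the monotone case, take $k=1$, $q=1/h$ and $J=1-(1-u)(1-v)^{h-1}$ for a large integer $h$. This is a non-decreasing test with $J(1,0)=1$. By Lemma~\ref{lem:region}, $U\le1-(1-(\rho+o(1))/h)^h$, which tends to $1-\ee^{-\rho}$.

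Let $\gamma=\alpha J(\one,\zero)-U>0$. Apply Lemma~\ref{lem:flat} with $\eta=\gamma/4$. Choose $\delta$ so that $G$ changes by at most $\gamma/4$ over distance $2\delta$ in the maximum norm. Build the constraints of Theorem~\ref{thm:gap}. Run the algorithm, up to its time bound, on the objective $f_0(S)=G(d(S))$, which we can evaluate in polynomial time. Count the outcome as value zero unless a feasible set is returned. On a \textsc{No} input, the value is always at most $U+\gamma/2$.

Now consider a \textsc{Yes} input. For the random set $O$, define
\[ f_O(S)=\hat J(u,v),\qquad u_i=\frac{d_i(S\cap O)}{q_i},\qquad v_i=\frac{d_i(S\setminus O)}{1-q_i}. \]
This function is used only in the analysis. It is non-negative and submodular, and it is monotone if $J$ is non-decreasing. The set $O$ is feasible and $f_O(O)\ge J(\one,\zero)$. On $f_O$, the algorithm therefore obtains expected value at least $\alpha J(\one,\zero)=U+\gamma$.

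For every $S$ we have $\bar w=d(S)$ and
\[ u_i-v_i=\frac{d_i(S\cap O)-q_id_i(S)}{q_i(1-q_i)} . \]
By Theorem~\ref{thm:gap} and Lemma~\ref{lem:flat}, a fixed $S$ satisfies $f_O(S)=f_0(S)$ except with probability $\ee^{-\Omega(s)}$. Fix the coins of the algorithm. Its queries and its output on $f_0$ do not depend on $O$, and there are at most quasi-polynomially many of them. With probability $1-o(1)$, the two functions agree on all these sets, and then the two runs coincide.

Both functions are bounded by a constant. So the run on $f_0$ has expected value at least $U+\gamma-o(1)$. Its value exceeds a fixed rational threshold in $(U+\gamma/2,U+\gamma)$ with probability bounded away from zero, and always if the algorithm is deterministic. This decides an NP-hard problem with one-sided error.
\end{proof}

\section{Conclusion and Future Work}\label{sec:con}

At width $c\ln m$, the densities that an efficient algorithm can guarantee are exactly those that independent rounding reaches. This determines the optimal ratio for linear and monotone submodular objectives in polynomial time, and for non-monotone objectives in quasi-polynomial time.

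Three questions remain. First, we have not shown that $\chi(c)-\epsilon$ is attainable in polynomial time, or deterministically. The treatment of small coordinates in \cite{CGLSZ} is a natural starting point. Second, we know no closed form for $\chi(c)$. Third, our lower bounds are computational, so they leave open the best ratio for algorithms that are limited only in their number of value queries.

\begin{thebibliography}{99}\small
\bibitem{AD26} V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.
\bibitem{AL26} V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.
\bibitem{AWY14} S. Agrawal, Z. Wang and Y. Ye. A dynamic near-optimal algorithm for online linear programming. \emph{Operations Research}, 2014.
\bibitem{AG12} Y. Azar and I. Gamzu. Efficient submodular function maximization under linear packing constraints. \emph{ICALP}, 2012.
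\bibitem{BF18} N. Buchbinder and M. Feldman. Deterministic algorithms for submodular maximization problems. \emph{ACM Transactions on Algorithms}, 2018.
\bibitem{BFNS14} N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. Submodular maximization with cardinality constraints. \emph{SODA}, 2014.
\bibitem{CK04} C. Chekuri and S. Khanna. On multidimensional packing problems. \emph{SIAM Journal on Computing}, 2004.
\bibitem{CGLSZ} S. Chen, Y. Gao, K. Lin, X. Sun and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.
\bibitem{FNS11} M. Feldman, J. Naor and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. \emph{FOCS}, 2011.
\bibitem{GL18} V. Guruswami and E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. \emph{Combinatorica}, 2018.
\bibitem{Rag88} P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. \emph{Journal of Computer and System Sciences}, 1988.
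\bibitem{RT87} P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. \emph{Combinatorica}, 1987.
\bibitem{SZZZ22} X. Sun, J. Zhang, S. Zhang and Z. Zhang. Improved deterministic algorithms for non-monotone submodular maximization. arXiv preprint, 2022.
\bibit em{Von13} J. Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM Journal on Computing}, 2013.
\end{thebibliography}
\end{document}
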